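# A Short Proof of the $\mathcal O(\epsilon^{-3/2})$ Iteration Complexity of TRACE for Objectives with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that TRACE, the trust region algorithm of Curtis, Robinson, and Samadi, finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations. As in their theorem, subproblems are solved exactly, the objective is bounded below, and its Hessian is Lipschitz continuous along the trial steps. The original proof bounds the ratio of multiplier to step norm over the whole run. We use such a bound at only one accepted step, the first that is short. This avoids the global convergence theory and any upper bound on the algorithm's adaptive threshold, and it gives explicit constants. It also shows that the complexity bound remains true if the expansion steps are deleted.

**Keywords** nonconvex optimization · trust region methods · worst-case iteration complexity

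**Mathematics Subject Classification** 49M15 · 65K05 · 90C30 · 90C60

## 1 Introduction

A standard measure of a method for the smooth, possibly nonconvex problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

is the first index $k$, denoted $k_\epsilon$, at which its iterate satisfies

$$\|\nabla f(x_k)\|\le\epsilon. \tag{1.2}$$

When $f$ is bounded below and has a Lipschitz Hessian, cubic regularization achieves $k_\epsilon=\mathcal O(\epsilon^{-3/2})$ [2, 11]. Curtis, Robinson, and Samadi [6, Theorem 3.25] proved the same bound for a trust region method, which they named TRACE.

Their proof follows the analysis of cubic regularization. It shows that, with finitely many exceptions, every accepted step $s_k$ satisfies $\|\nabla f(x_{k+1})\|=\mathcal O(\|s_k\|^2)$. For this it needs an upper bound on an adaptive threshold $\sigma_k$. That bound in turn requires showing that a cap $\Delta_k$ on the radius eventually stops changing, and the steps that reach the cap must be counted separately. In all, the theorem rests on fifteen lemmas, six of them from the global convergence analysis.

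Later work retains this control of the accepted steps. The framework in [7] imposes it as a constraint on the subproblem. The inexact variant in [8] removes the cap but keeps the threshold and the expansion steps that enforce it. (TRACE is also treated in the monograph [3], whose text we have not been able to consult.) Hamad and Hinder [9] obtain the optimal rate for a different, simpler method, whose ratio test uses the gradient at the trial point; see also [12].

Our aim is a simpler proof for TRACE itself. Call a step *short* if it gives sufficient decrease and its norm is below a level $\tau$ of order $\sqrt\epsilon$. Before the first short step, every accepted step reduces $f$ by a multiple of $\tau^3$. The first short step either lies strictly inside the trust region or comes directly after a contraction. In both cases its multiplier is $\mathcal O(\tau)$, it is accepted, and the next iterate satisfies (1.2). Neither $\sigma_k$ nor $\Delta_k$ has to be bounded above, and steps that reach the cap need no separate treatment.

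Several ingredients are borrowed. The distinction between boundary and interior steps appears in the analysis of fixed-radius methods [5, 10]. Hamad and Hinder [9, Lemmas 2–4] keep the steps of their method above a multiple of $\sqrt\epsilon$, which is the closest precedent we know for our argument. Of our four lemmas, one is a standard monotonicity fact, and the other three are condensed forms of estimates in [6], proved here in full. Our contribution is to show that the first short step turns these estimates directly into the theorem.

We state the algorithm in §2. In §3 we prove the lemmas (§3.1) and the theorem (§3.2), and then record two supplements (§3.3). Closing comments are in §4.

*Notation.* We write $g:=\nabla f$ and $H:=\nabla^2 f$, and $f_k$, $g_k$, $H_k$ for values at $x_k$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

*Citations.* The proof uses only Taylor's theorem and the optimality conditions (2.2). Numbered results of [6] refer to the technical report.

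## 2 Algorithm Description

The following assumption is in force throughout. As in [6], we set aside runs that land exactly on a stationary point.

**Assumption 2.1** *The function $f$ is twice continuously differentiable, and $g_k\ne0$ for all $k$.*

Given an iterate $x_k$ and a radius $\delta_k>0$, the trial step $s_k$ is any global solution of

$$\mathcal Q_k:\quad \min_{\|s\|\le\delta_k}\ q_k(s):=f_k+g_k^Ts+\tfrac12s^TH_ks. \tag{2.1}$$

By [4, Corollary 7.2.2], it has a multiplier $\lambda_k$ such that

$$\lambda_k\ge0,\qquad H_k+\lambda_kI\succeq0,\qquad (H_k+\lambda_kI)s_k=-g_k, \tag{2.2a}$$

$$\lambda_k(\delta_k-\|s_k\|)=0. \tag{2.2b}$$

We call $(s,\lambda)$ a *pair at $x_k$* if it satisfies (2.2a) in place of $(s_k,\lambda_k)$. Every pair has $s\neq0$, because $g_k\ne0$. The algorithm makes its decisions using the ratios

$$\rho_k:=\frac{f_k-f(x_k+s_k)}{\|s_k\|^3}\qquad\text{and}\qquad r_k:=\frac{\lambda_k}{\|s_k\|}.$$

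In Algorithm 1, each of $x_k$, $\Delta_k$, and $\sigma_k$ keeps its value in the next iteration unless an update is shown.

---

**Algorithm 1** TRACE [6]

**Require:** $\eta>0$, $\ 0<\gamma_C<1<\gamma_E$, $\ \gamma_\lambda>1$, and $0<\underline\sigma\le\overline\sigma$

1. choose $x_0$, $\ 0<\delta_0\le\Delta_0$, and $\sigma_0\ge\underline\sigma$; solve $\mathcal Q_0$
2. **for** $k=0,1,2,\dots$
3. $\quad$ **if** $\rho_k\ge\eta$ and ($r_k\le\sigma_k$ or $\|s_k\|=\Delta_k$) **then** [accept]
4. $\qquad x_{k+1}\leftarrow x_k+s_k$, $\ \Delta_{k+1}\leftarrow\max\{\Delta_k,\gamma_E\|s_k\|\}$, $\ \sigma_{k+1}\leftarrow\max\{\sigma_k,r_k\}$
5. $\qquad \delta_{k+1}\leftarrow\min\{\Delta_{k+1},\max\{\delta_k,\gamma_E\|s_k\|\}\}$
6. $\quad$ **else if** $\rho_k<\eta$ **then** [contract]
7. $\qquad \delta_{k+1}\leftarrow$ CONTRACT
8. $\quad$ **else** [expand]
9. $\qquad \delta_{k+1}\leftarrow\min\{\Delta_k,\lambda_k/\sigma_k\}$
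10. $\quad$ solve $\mathcal Q_{k+1}$
11. $\quad$ **if** $\rho_k<\eta$ **then** $\sigma_{k+1}\leftarrow\max\{\sigma_k,r_{k+1}\}$

**procedure** CONTRACT

12. **if** $r_k<\underline\sigma$ **then**
13. $\quad \lambda\leftarrow\lambda_k+(\underline\sigma\|g_k\|)^{1/2}$, $\ s\leftarrow-(H_k+\lambda I)^{-1}g_k$
14. $\quad$ **if** $\lambda/\|s\|>\overline\sigma$ **then** replace $(s,\lambda)$ by a pair at $x_k$ with $\underline\sigma\le\lambda/\|s\|\le\overline\sigma$
15. $\quad$ **return** $\|s\|$
16. **else**
17. $\quad \lambda\leftarrow\gamma_\lambda\lambda_k$, $\ s\leftarrow-(H_k+\lambda I)^{-1}g_k$
18. $\quad$ **return** $\max\{\|s\|,\gamma_C\|s_k\|\}$

---

We add two remarks on this statement of the method.

- The original also requires $\eta<1/2$ and confines the new multiplier in Step 14 to the interval $(\lambda_k,\lambda)$. We need neither restriction, so every run of the original is a run of Algorithm 1.
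- CONTRACT is well defined. In Steps 13 and 17 we have $\lambda>\lambda_k$, so $H_k+\lambda I\succ0$ and $(s,\lambda)$ is a pair. Step 14 can always be carried out, since a global minimizer $s$ of $q_k(s)+\frac13\overline\sigma\|s\|^3$ forms a pair with $\lambda=\overline\sigma\|s\|$ [1, Theorem 3.1].

## 3 Convergence Analysis

Let $\mathcal A$, $\mathcal C$, and $\mathcal E$ be the sets of iterations that accept, contract, and expand, respectively. Thus $k\in\mathcal E$ means that $\rho_k\ge\eta$, $r_k>\sigma_k$, and $\|s_k\|\ne\Delta_k$. In particular, $\lambda_k/\sigma_k>\|s_k\|$ for $k\in\mathcal E$. Since $\Delta_k\ge\Delta_0\ge\delta_0$ for all $k$, Steps 5 and 9 give

$$\delta_{k+1}\ge\min\{\delta_0,\|s_k\|\}\qquad\text{for all }k\notin\mathcal C. \tag{3.1}$$

We need one more assumption, which is implied by Assumptions 3.1 and 3.15 of [6].

**Assumption 3.1** *The function $f$ is bounded below by $f_{min}\in\mathbb R$, and there is $L>0$ such that $\|H(x_k+ts_k)-H_k\|\le Lt\|s_k\|$ for all $k$ and all $t\in[0,1]$.*

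Our bounds use the constants

$$\gamma:=\min\Big\{\gamma_\lambda,\frac1{\gamma_C}\Big\}>1,\qquad R:=\max\Big\{\overline\sigma,\ \frac{\gamma_\lambda}{\gamma_C}\Big(2\eta+\frac L3\Big)\Big\},\qquad M:=3+\Big\lfloor\log_\gamma\frac R{\underline\sigma}\Big\rfloor .$$

### 3.1 Trial Steps and Rejections

We first relate $r_k$ to the function value and gradient at the trial point (compare [6, Lemmas 3.16 and 3.19]).

**Lemma 3.2** *For all $k$,*

$$r_k\le2\rho_k+\tfrac L3\qquad\text{and}\qquad\|g(x_k+s_k)\|\le\big(r_k+\tfrac L2\big)\|s_k\|^2.$$

*Proof* Taylor's theorem with integral remainder gives

$$f(x_k+s_k)\le q_k(s_k)+\tfrac L6\|s_k\|^3,\qquad \|g(x_k+s_k)\|\le\|g_k+H_ks_k\|+\tfrac L2\|s_k\|^2 .$$

By (2.2a),

$$f_k-q_k(s_k)=\tfrac12s_k^T(H_k+\lambda_kI)s_k+\tfrac12\lambda_k\|s_k\|^2\ge\tfrac12r_k\|s_k\|^3$$

and $\|g_k+H_ks_k\|=r_k\|s_k\|^2$. Substituting these proves both claims. □

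Next is the standard fact that a larger multiplier gives a shorter step.

**Lemma 3.3** *Let $(s,\lambda)$ and $(s',\lambda')$ be pairs at $x_k$. If $\lambda'>\lambda$, then $\|s'\|\le\|g_k\|/(\lambda'-\lambda)$ and $\|s'\|<\|s\|$. Consequently,*

$$\|s\|\le\|s'\|\quad\Longrightarrow\quad\lambda\ge\lambda'. \tag{3.2}$$

*Proof* With $B:=H_k+\lambda I\succeq0$ and $\mu:=\lambda'-\lambda>0$, we have

$$s'=-(B+\mu I)^{-1}g_k=(B+\mu I)^{-1}Bs.$$

Here $\|(B+\mu I)^{-1}\|\le1/\mu$, $\ \|(B+\mu I)^{-1}B\|<1$, and $s\ne0$. □

These two lemmas determine the effect of a contraction (compare [6, Lemmas 3.17 and 3.23]).

**Lemma 3.4** *If $k\in\mathcal C$, then $\underline\sigma\le r_{k+1}\le R$. If also $r_k\ge\underline\sigma$, then $r_{k+1}\ge\gamma r_k$.*

*Proof* Let $(s,\lambda)$ be the final pair in CONTRACT, so that $\lambda>0$. Since $x_{k+1}=x_k$, we may use (3.2) to compare $(s_{k+1},\lambda_{k+1})$ with both $(s,\lambda)$ and $(s_k,\lambda_k)$.

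If $\delta_{k+1}=\|s\|$, then $r_{k+1}=\lambda/\|s\|$. Indeed, (3.2) gives $\lambda_{k+1}\ge\lambda>0$, so $\|s_{k+1}\|=\|s\|$ by (2.2b), and then $\lambda_{k+1}=\lambda$ by (3.2). Now consider three cases.

1. Suppose $r_k<\underline\sigma$, so that $\delta_{k+1}=\|s\|$. By Lemma 3.3, the pair formed in Step 13 has $\lambda/\|s\|\ge(\lambda-\lambda_k)^2/\|g_k\|=\underline\sigma$. Hence $r_{k+1}\in[\underline\sigma,\overline\sigma]$, whether or not Step 14 replaces that pair.
2. Suppose $r_k\ge\underline\sigma$ and $\delta_{k+1}=\|s\|$. Step 18 and Lemma 3.3 give $\gamma_C\|s_k\|\le\|s\|<\|s_k\|$. Hence $r_{k+1}/r_k\in[\gamma_\lambda,\gamma_\lambda/\gamma_C]$.
3. Suppose $r_k\ge\underline\sigma$ and $\delta_{k+1}=\gamma_C\|s_k\|>\|s\|$. Then (3.2) gives $\lambda_{k+1}\ge\lambda_k>0$, so $\|s_{k+1}\|=\gamma_C\|s_k\|$ by (2.2b). A second use of (3.2) gives $\lambda_{k+1}\le\lambda=\gamma_\lambda\lambda_k$. Hence $r_{k+1}/r_k\in[1/\gamma_C,\gamma_\lambda/\gamma_C]$.

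In the last two cases, $\gamma r_k\le r_{k+1}\le(\gamma_\lambda/\gamma_C)r_k\le R$, because $\rho_k<\eta$ and Lemma 3.2 imply $r_k<2\eta+L/3$. □

It follows that rejections cannot continue for long (compare [6, Lemmas 3.7 and 3.24]).

**Lemma 3.5** *If $k\notin\mathcal A$, then $k+1\notin\mathcal E$. Among any $M$ consecutive iterations, at least one is in $\mathcal A$.*

*Proof* If $k\in\mathcal C$, then $r_{k+1}\le\sigma_{k+1}$ by Step 11, so $k+1\notin\mathcal E$. Suppose that $k$ and $k+1$ are both in $\mathcal E$. Then $\lambda_{k+1}>0$, so $\delta_{k+1}=\|s_{k+1}\|\ne\Delta_{k+1}=\Delta_k$. Step 9 therefore gives $\|s_{k+1}\|=\lambda_k/\sigma_k>\|s_k\|$. By (3.2), $\lambda_{k+1}\le\lambda_k$. Thus $r_{k+1}\le\sigma_k=\sigma_{k+1}$, which contradicts $k+1\in\mathcal E$.

If none of $k,\dots,k+M-1$ were in $\mathcal A$, then $k+1,\dots,k+M-1$ would all be in $\mathcal C$. Lemma 3.4 would give $R\ge r_{k+M}\ge\gamma^{M-2}\underline\sigma$, contrary to the choice of $M$. □

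### 3.2 Worst-Case Complexity

We now prove an explicit form of [6, Theorem 3.25].

**Theorem 3.6** *Under Assumptions 2.1 and 3.1, for every $\epsilon>0$, Algorithm 1 reaches (1.2) after*

$$k_\epsilon\le M\left(1+\frac{f_0-f_{min}}{\eta}\,\max\Big\{\delta_0^{-3},\ \big(R+\tfrac L2\big)^{3/2}\epsilon^{-3/2}\Big\}\right) \tag{3.3}$$

*iterations. In particular, $k_\epsilon=\mathcal O(\epsilon^{-3/2})$ as $\epsilon\to0$.*

*Proof* Set

$$\tau:=\min\Big\{\delta_0,\ \sqrt{\epsilon/(R+L/2)}\Big\},\qquad J:=1+\Big\lfloor\frac{f_0-f_{min}}{\eta\tau^3}\Big\rfloor,$$

and call iteration $k$ *short* if $\rho_k\ge\eta$ and $\|s_k\|<\tau$.

By Lemma 3.5, at least $J$ of the first $MJ$ iterations are accepted. If none of these were short, $f$ would fall by at least $J\eta\tau^3>f_0-f_{min}$, which is impossible. So there is a first short iteration $k$, and $k<MJ$. We claim that $k\in\mathcal A$ and $r_k\le R$.

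1. If $k-1\in\mathcal C$, then $r_k\le R$ by Lemma 3.4, and $k\notin\mathcal E$ by Lemma 3.5. Since $\rho_k\ge\eta$, we have $k\in\mathcal A$.
2. Otherwise, either $k=0$ or $\rho_{k-1}\ge\eta$. In the latter event $\|s_{k-1}\|\ge\tau$, since iteration $k-1$ is not short. Either way, $\delta_0\ge\tau$ and (3.1) give $\delta_k\ge\tau>\|s_k\|$. By (2.2b), $r_k=0$, and so $k\in\mathcal A$.

Lemma 3.2 now yields $\|g_{k+1}\|\le(R+L/2)\tau^2\le\epsilon$. Hence $k_\epsilon\le k+1\le MJ$, which implies (3.3). □

Each iteration evaluates each of $f$, $g$, and $H$ at no more than one new point. The numbers of function and derivative evaluations are therefore also $\mathcal O(\epsilon^{-3/2})$.

### 3.3 Two Supplements

The proof never relies on an expansion taking place, so it also covers a simpler method.

**Corollary 3.7** *Delete $\{\sigma_k\}$ and $\{\Delta_k\}$ from Algorithm 1. When $\rho_k\ge\eta$, accept the step and choose any $\delta_{k+1}\ge\|s_k\|$; otherwise, contract. Under Assumptions 2.1 and 3.1, this method satisfies (3.3).*

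*Proof* Lemmas 3.2–3.4 do not involve the deleted sequences. Inequality (3.1) holds by construction, and the first claim of Lemma 3.5 holds because $\mathcal E=\emptyset$. The remaining arguments are unchanged. □

Some later statements, such as [8, Theorem 3.1], count all iterations with $\|g_k\|>\epsilon$, including those after $k_\epsilon$. Our lemmas also bound this count for Algorithm 1. Here we do bound $\sigma_k$, as in [6], but Lemma 3.2 lets us do so directly.

**Corollary 3.8** *Let $\sigma_*:=\max\{\sigma_0,\ R,\ L/3+2(f_0-f_{min})/\Delta_0^3\}$. Under Assumptions 2.1 and 3.1, for every $\epsilon>0$, Algorithm 1 satisfies*

$$|\{k:\|g_k\|>\epsilon\}|\le M\left(1+\frac{f_0-f_{min}}{\eta}\big(\sigma_*+\tfrac L2\big)^{3/2}\epsilon^{-3/2}\right).$$

*Proof* Step 11 can raise the threshold only to $r_{k+1}\le R$. Step 4 can raise it only when $\|s_k\|=\Delta_k\ge\Delta_0$, and then to $r_k\le2\rho_k+L/3\le\sigma_*$. Thus $r_k\le\sigma_{k+1}\le\sigma_*$ for all $k\in\mathcal A$. By Lemma 3.2, each accepted step with $\|g_{k+1}\|>\epsilon$ reduces $f$ by at least $\eta(\sigma_*+L/2)^{-3/2}\epsilon^{3/2}$. Every iteration being counted takes place at $x_0$ or at the end of such a step. By Lemma 3.5, at most $M$ iterations take place at each of these points. □

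## 4 Conclusion

For an objective that is bounded below and has a Lipschitz Hessian along the trial steps, the complexity bound for TRACE follows from the cubic decrease test and three properties of the updates:

- The number of consecutive rejections is bounded.
- The ratio $r_k$ is bounded directly after a contraction.
- Only a contraction can make the radius smaller than both $\delta_0$ and the norm of the last trial step.

The expansion steps, the threshold, and the cap are not needed to bound $k_\epsilon$. We make no such claim about the count in Corollary 3.8, or about the convergence results in [6] that do not assume a Lipschitz Hessian.
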